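\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A stable primal-dual algorithm is the proximal point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convergent iterations on primal-dual pairs that may combine several proximal steps in a nonlinear way. We show that such an iteration either amplifies perturbations exponentially on some convex problem, or is a relaxed proximal point algorithm in one Hilbert seminorm that serves for all problems. In the second case its step length cannot adapt to the data.
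\end{abstract}

\section{Background}

He and Yuan \cite{HY12} observed that the Chambolle-Pock method \cite{CP11} becomes the proximal point algorithm once the product of the primal and dual spaces is given a suitable norm $\|z\|_V=\ip{Vz}{z}^{1/2}$. The same change of norm underlies the methods of \cite{Con13,Vu13}, and Becker \cite{Bec19} applied it to the older algorithm of Chen and Teboulle \cite{CT94}. The matrix $V$ does not depend on the functions being minimized, and the requirement $V\succ0$ is the step-size rule.

This looks like a special property of a few linear iterations. Many convergent methods are not of this kind, notably those that compute a step length from the current data. One might hope to cover them with a non-Euclidean norm, or with a norm tailored to each problem. We prove that this gains nothing. If perturbations grow more slowly than every exponential, then a matrix $V$ exists, and $V$ determines the step. The algorithm may be nonlinear and may call each proximity operator several times. The dimension and the linear operator are fixed, and only the rank of the operator has to be large enough.

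The closest earlier results assume linear updates. Ryu \cite{Ryu20} characterized the Douglas-Rachford method among linear schemes with one call per operator and one stored vector. Morin, Banert and Giselsson \cite{MBG22} represented linear frugal splittings by generalized resolvents, and {\AA}kerman et al.\ \cite{ACGN25} classified those of minimal memory that are averaged in a Hilbert norm. Matrix inequalities decide whether a linear scheme contracts a quadratic norm \cite{RTBG20,SDB25}. Here linearity is not assumed, and the Hilbert norm is a conclusion. Exponential sensitivity of a convergent method is known for Nesterov's algorithm \cite{AK21}.

The proof borrows several ideas. We build an invariant norm as Rota and Strang do \cite{RS60}, and linearize a retraction as Lindenstrauss does \cite{Lin64}. That contractivity can force a norm to be Euclidean is familiar from \cite{Kak39,OS12}. Our final inequality is an analogue of the algebraic stability of Runge-Kutta methods \cite{BB79}, whose necessity is shown in \cite{HS81}.

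\subsection{Proximal point algorithm}

For a maximal monotone operator $\A$ and a symmetric $V\succ0$, the proximal point step $z\mapsto z^+$ is defined by
\begin{equation}\label{eq:ppa}
V(z-z^+)\in\A(z^+).
\end{equation}
We will recover two features of it. First, $V(z-z^+)$ is a value of $\A$. Second, the step is nonexpansive in $\|\cdot\|_V$. By Minty's theorem \cite[Ch.~23]{BC17}, a map $T$ has the second property exactly when
\[
T=2(V+\mathcal B)^{-1}V-I
\]
for some maximal monotone $\mathcal B$, whose zeros are then the fixed points of $T$. So $T$ is the proximal point step for $\mathcal B$, relaxed by the factor $2$, and this is the sense of our title. We also allow a singular $V\succeq0$, as in \cite{BCLN22}; the statement is then read on the quotient by $\ker V$.

\section{Primal-dual algorithms}

Fix Euclidean spaces $X_1,X_2$ and a linear map $A:X_1\to X_2$. Put $X=X_1\times X_2$ and regard $X_1,X_2$ as subspaces of $X$. The saddle points $z=(x,y)$ of $\min_x f(x)+g(Ax)$ are the zeros of
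\[
\A_F=\partial F+S,\qquad F(x,y)=f_1(x)+f_2(y),\qquad S=\begin{pmatrix}0&A^*\\-A&0\end{pmatrix},
\]
where $f_1=f$ and $f_2=g^*$. A \emph{problem} is any such $F$ with $f_1,f_2$ proper, lower semi-continuous and convex. Problems converge when their proximity operators converge pointwise. The shifted problem
\[
F^z(p)=F(z+p)+\ip{Sz}{p},\qquad \A_{F^z}(p)=\A_F(z+p),
\]
has its origin at $z$. We denote its two functions by $f_1^z,f_2^z$.

An \emph{algorithm with $q$ calls} computes its step from the shifted problem. For $j=1,\dots,q$, call $j$ addresses the function with index $i(j)\in\{1,2\}$:
\begin{equation}\label{eq:alg}
p_j=\prox_{\gamma_jf^z_{i(j)}}(s_j),\qquad u_j=\frac{s_j-p_j}{\gamma_j}\in\partial f^z_{i(j)}(p_j),\qquad T_Fz=z+\Phi(p_1,\dots,p_q).
\end{equation}
The query $s_j\in X_{i(j)}$ and the step-size $\gamma_j>0$ are functions of $p_1,\dots,p_{j-1}$. We assume the following.
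\begin{enumerate}
\item[(A1)] The maps $s_j,\gamma_j,\Phi$ are semialgebraic, and positively homogeneous of degrees $1,0,1$.
\item[(A2)] The vectors $p_j$, $u_j$ and $T_Fz$ depend continuously on $F$.
\item[(A3)] If $\A_F$ has a zero, then for every $z$ the iterates $T_F^kz$ converge to a zero.
\end{enumerate}
Thus the algorithm has no preferred origin or unit of length, and it stores only the pair $(x,y)$. Within one step it may use arithmetic, roots and comparisons, and it may use $A$ in any way. Homogeneity gives $s_1=0$, and shows that every zero of $\A_F$ is a fixed point. Examples appear in Section~\ref{sec:steps}.

The \emph{residual} of call $j$ is $r_j=u_j+Sp_j\in X$. If call $j$ goes to $f_1$ and call $l$ goes to $f_2$, then
\begin{equation}\label{eq:value}
r_j+r_l\in\A_F(z+p_j+p_l).
\end{equation}

Convergence theorems such as that of \cite{CT94} allow summable errors, and so does our definition of stability. Consider two runs with the same errors and different starting points,
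\[
z_{k+1}=T_Fz_k+e_k,\qquad z'_{k+1}=T_Fz'_k+e_k,\qquad \textstyle\sum_k\|e_k\|\le1.
\]
The algorithm is \emph{stable} if for every solvable problem $F$ and every $\rho>1$ there is a constant $C$ such that all such runs satisfy
\begin{equation}\label{eq:stable}
\|z_k-z_k'\|\le C\rho^k\|z_0-z_0'\|\qquad(k\ge0).
\end{equation}
This holds, for instance, if each $T_F$ is nonexpansive in some norm, which may depend on $F$.

\begin{theorem}\label{thm:main}
Let $\rank A\ge q+2$, and consider a stable algorithm with $q$ calls. There is a symmetric matrix $V\succeq0$ with positive definite diagonal blocks such that, for all $F$, $z$ and $z'$:
\begin{enumerate}
\item[(i)] $V(z-T_Fz)=\sum_jw_jr_j$ for some weights $w_j\ge0$ that sum to one over the calls to $f_1$, and to one over the calls to $f_2$;
\item[(ii)] $\|T_Fz-T_Fz'\|_V\le\|z-z'\|_V$.
\end{enumerate}
\end{theorem}

By \eqref{eq:value}, part (i) is equation \eqref{eq:ppa} with $\A(z^+)$ replaced by a convex combination of sampled values of $\A_F$. In the other direction, (ii) with $V\succ0$ implies stability. The proof uses \eqref{eq:stable} on just one problem $F^\circ$, which does not depend on the algorithm. So every algorithm that violates (i) or (ii) fails \eqref{eq:stable} on this same problem.

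The rest of this section proves the theorem. We first find a seminorm in which all the $T_F$ are nonexpansive. It need not be quadratic, but we show that it is quadratic on the cone $\ip{Ax}{y}=0$. Its subgradients along that cone then produce $V$.

\subsection{One seminorm for all problems}

\begin{lemma}\label{lem:norm}
Every $T_F$ is Lipschitz, and there is a seminorm $N\not\equiv0$ on $X$ such that $N(T_Fz-T_Fz')\le N(z-z')$ for all $F,z,z'$.
\end{lemma}

\begin{proof}
Write $F_\epsilon=\epsilon^{-2}F(\epsilon\,\cdot)$. By (A1), $T_{F_\epsilon}z=T_F(\epsilon z)/\epsilon$.

Consider the problems whose two functions are finite maxima of $0$ and of rational affine functions that are negative at the origin. They are Lipschitz, vanish near the origin, and are dense among the problems with $0\in\partial F(0)$. List them as $G_1,G_2,\dots$, each infinitely often. Choose $1=\epsilon_0>\epsilon_1>\cdots\to0$ in turn, so that $\epsilon_k\Lip(G_k)\le2^{-k}\epsilon_{k-1}$ and so that $(G_l)_{\epsilon_k/\epsilon_l}$ vanishes on the ball of radius $k$ for all $l<k$. Put
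\[
F^\circ=\sum_k(G_k)_{1/\epsilon_k}.
\]
On that ball, $0\le F^\circ_{\epsilon_k}-G_k\le2^{-k}\|\cdot\|$. Hence every problem with $0\in\partial F(0)$ is a limit of problems $F^\circ_\epsilon$ with $\epsilon\to0$.

Let $T=T_{F^\circ}$. Then $T0=0$, and $T$ is Lipschitz by \eqref{eq:stable}. Let $\mathcal J$ be the set of limits of $DT(z)$ as $z\to0$ through points of differentiability. Any $k$ such points close enough to $0$ are the first iterates of a run with total error at most $1$. Differentiating \eqref{eq:stable} along this run gives $\|J_k\cdots J_1\|\le C\rho^k$ for $J_1,\dots,J_k\in\mathcal J$. So
\[
N_\rho(\delta)=\sup\{\rho^{-k}\|J_k\cdots J_1\delta\|:\ k\ge0,\ J_1,\dots,J_k\in\mathcal J\}
\]
is a norm in which each $J\in\mathcal J$ has operator norm at most $\rho$.

The $N_\rho$-Lipschitz constant of $T$ on a shrinking ball about $0$ therefore has limit at most $\rho$. By rescaling and (A2), $T_F$ is $\rho$-Lipschitz in $N_\rho$ whenever $0\in\partial F(0)$. Shifting extends this to all solvable problems. These are dense, since $F+\epsilon\|\cdot\|^2$ is solvable, so it extends to all $F$. Finally, scale each $N_\rho$ to have maximum $1$ on the unit sphere, and let $N$ be a subsequential limit as $\rho\to1$.
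\end{proof}

Put $\psi=\frac12N^2$ and
\[
\beta(x,y)=\ip{Ax}{y},\qquad \RR=\{\beta=0\},\qquad K=\begin{pmatrix}0&A^*\\A&0\end{pmatrix},
\]
so that $\nabla\beta(z)=Kz$ and $\ker K=\ker S$. A \emph{flat} is a subspace $E=E_1\times E_2$ contained in $\RR$. Equivalently, $SE\perp E$, and then also $KE\perp E$. Every $(x,y)\in\RR$ lies in the flat $\R x\times\R y$. The indicator function $\iota_E$ of a flat is a problem whose solution set is $E$. Let $\psi_E$ be the restriction of $\psi$ to $E$.

\begin{lemma}\label{lem:flat}
Let $E$ be a flat.
\begin{enumerate}
\item[(a)] There is a linear map $\Pi:X\to E$ with $\Pi^*\partial\psi_E(\zeta)\subset\partial\psi(\zeta)$ for all $\zeta\in E$.
\item[(b)] If $n\perp E$ and $\ip{n}{T_{\iota_E}z-z}=0$ for all $z$, then $n=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A3), $R=\lim_kT_{\iota_E}^k$ maps $X$ into $E$. In (b) we get $\ip nz=\ip n{Rz}=0$ for all $z$, so $n=0$.

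For (a), note that $R$ is $N$-nonexpansive. Also $R(z+\zeta)=Rz+\zeta$ for $\zeta\in E$, because $(\iota_E)^\zeta=\iota_E$. Compose $R$ with the orthogonal projection onto $E\ominus(E\cap\ker N)$. The result is Lipschitz; let $\Pi$ be its derivative at any point where one exists. Then $N(\Pi z)\le N(z)$ for all $z$, and $N(\Pi\zeta-\zeta)=0$ for $\zeta\in E$. Any $m\in\partial\psi_E(\zeta)$ is orthogonal to $E\cap\ker N$, so
\[
\psi(z)\ge\psi(\Pi z)\ge\psi(\zeta)+\ip m{\Pi z-\zeta}=\psi(\zeta)+\ip{\Pi^*m}{z-\zeta}.\qedhere
\]
\end{proof}

\subsection{Generic problems}

We use the following facts about semialgebraic sets and maps \cite[Ch.~2 and~9]{BCR98}. A set has finitely many components, its closure has the same dimension, and its boundary has positive codimension. A map on an open set is $C^1$ off a closed set of positive codimension. If the fibers of a map have dimension at most $d$, then the dimension of its domain exceeds that of its image by at most $d$.

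Call $j$ is \emph{fresh} if $(p_j,u_j)$ differs from the pairs returned by all earlier calls to the same function. The \emph{pattern} of a step says which calls are fresh, and which fresh call each other call repeats. The \emph{record} $\omega$ is the list of fresh answers $p_j$. It lies in $Y=\prod_{j\text{ fresh}}X_{i(j)}$. The pattern and record of a problem are those of its step from $z=0$.

Fix a pattern. Any $\omega\in Y$ determines all the $p_j$ by copying, so $u_j$, $r_j$ and $\Phi$ become semialgebraic, positively homogeneous functions on $Y$. Let $\Omega\subset Y$ be the set where the pairs $(p_j,u_j)$ coincide exactly as the pattern prescribes. Induction on the calls shows:
\begin{equation}\label{eq:record}
\text{if $\omega\in\Omega$ and $u_j\in\partial f_{i(j)}^z(p_j)$ for all fresh $j$, then $F^z$ has this pattern and the record $\omega$.}
\end{equation}
A record is \emph{smooth} if it is interior to $\Omega$ and $s_j,\gamma_j,\Phi$ are $C^1$ near it. The other points of $\Omega$ have positive codimension in $Y$.

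A problem is \emph{regular} if it is semialgebraic and $C^2$, with Hessian between two positive multiples of $I$. It is \emph{generic} if it is regular and its record is smooth. Regular problems are dense: approximate each $f_i$ by a finite maximum of affine functions, replace each $\max(a,b)$ by $\frac12(a+b+\sqrt{(a-b)^2+\epsilon})$, and add $\epsilon\|\cdot\|^2$.

Let $\mathcal P$ be the finite-dimensional space of functions $\varphi_1(x)+\varphi_2(y)$, where each $\varphi_i$ is a polynomial of degree at most $2q$ divided by $(1+\|\cdot\|^2)^q$. These functions have bounded Hessians, so $F+\varphi$ is regular when $F$ is regular and $\varphi\in\mathcal P$ is small. The gradients of $\varphi_i$ at any $q$ distinct points can be prescribed freely, using numerators of the form $\ip v{\cdot-p_j}\prod_{l\ne j}\|\cdot-p_l\|^2$.

\begin{lemma}\label{lem:count}
Let $F$ be regular and $z\in X$. Fix a pattern and a semialgebraic set $\Xi\subset\Omega$ of codimension at least $c$ in $Y$. The small $\varphi\in\mathcal P$ for which $(F+\varphi)^z$ has this pattern and a record in $\Xi$ form a set of codimension at least $c$.
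\end{lemma}

\begin{proof}
The record is a semialgebraic function of $\varphi$. Fresh answers from the same differentiable function are distinct points, and the record prescribes the gradient of $\varphi_{i(j)}$ at each point $z_{i(j)}+p_j$. So each fiber lies in an affine subspace of codimension $\dim Y$.
\end{proof}

In particular, generic problems are dense. Genericity also persists under small shifts, and within the finite-dimensional families of regular problems used below. To see this, solve the fresh calls in turn using the formulas of the unperturbed pattern. The result is a $C^1$ function of the parameters and stays in $\Omega$, so it is the record by \eqref{eq:record}.

Now let $F$ be generic with record $\omega$, and let $j$ range over its fresh calls. For $a=(a_j)\in Y$ write
\[
b_j=Du_j(\omega)a,\qquad \dot r_j=b_j+Sa_j,\qquad Ba=D\Phi(\omega)a.
\]
By \eqref{eq:alg}, $b_j=c_j-a_j/\gamma_j$, where $c_j$ is linear in the earlier $a_l$. For $a=\omega$, Euler's identity gives $\dot r_j=r_j$ and $Ba=T_F0$. For $\delta\in X$ and $i=i(j)$, define
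\begin{equation}\label{eq:Q}
Q_j(\delta,a)=\ip{\delta_i+a_j}{b_j-(S\delta)_i}=(-1)^i\beta(\delta)+\ip\delta{\dot r_j}+\ip{a_j}{b_j}.
\end{equation}

\begin{lemma}\label{lem:lin}
Let $F$ be generic.
\begin{enumerate}
\item[(a)] For each $\delta$ there is an $a$ with $DT_F(0)\delta=\delta+Ba$ and $Q_j(\delta,a)\ge0$ for all $j$.
\item[(b)] If $Q_j(\delta,a)>0$ for all $j$, then $N(\delta+Ba)\le N(\delta)$.
\item[(c)] No $n\ne0$ satisfies $B^*n=0$ for all generic problems.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a$ be the derivative of the record of $F^{t\delta}$ at $t=0$. The pair $(t\delta_i+p_j,\,u_j-t(S\delta)_i)$ moves on the graph of the monotone map $\nabla f_i$, so $Q_j\ge0$.

(b) For small $t>0$ we have $\omega+ta\in\Omega$. Put
\[
p_j'=p_j+t(\delta_i+a_j),\qquad u_j'=u_j(\omega+ta)-t(S\delta)_i .
\]
Then $\ip{p_j'-p_j}{u_j'-u_j}=t^2Q_j+o(t^2)>0$. Let $\tilde f_i$ be the maximum, over the fresh calls $j$ to $f_i$, of the two affine functions with value $f_i(p_j)$ at $p_j$ and slopes $u_j$ and $u_j'$. (If $f_i$ is never called, put $\tilde f_i=f_i$.) Since $f_i$ is strictly convex, only these two can be active at $p_j$ or $p_j'$ when $t$ is small. The first is active at $p_j$ and the second at $p'_j$. So $u_j\in\partial\tilde f_i(p_j)$ and $u_j'\in\partial\tilde f_i(p_j')$. By \eqref{eq:record},
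\[
T_{\tilde F}(t\delta)-T_{\tilde F}(0)=t\delta+\Phi(\omega+ta)-\Phi(\omega).
\]
Apply Lemma~\ref{lem:norm}, divide by $t$, and let $t\to0$.

(c) Such an $n$ satisfies $\ip n{T_F0}=0$ for generic $F$, hence for all $F$ by (A2). Shifting gives $\ip n{T_Fz-z}=0$ for all $F$ and $z$. Now use Lemma~\ref{lem:flat}(b) with $E=\{0\}$.
\end{proof}

\subsection{Weights}

For $\zeta\in\RR$ all the constraints $Q_j(\zeta,0)\ge0$ hold with equality. The weights in the theorem are their Lagrange multipliers.

\begin{lemma}\label{lem:weights}
Let $\zeta\in\RR$ with $S\zeta\ne0$, and let $n\in\partial\psi(\zeta)$.
\begin{enumerate}
\item[(a)] For each generic $F$ there are unique numbers $w_j$, all nonnegative, such that
\begin{equation}\label{eq:weights}
-\ip n{Ba}=\sum_jw_j\ip\zeta{\dot r_j}\qquad(a\in Y).
\end{equation}
\item[(b)] Their totals $W_i=\sum_{i(j)=i}w_j$ satisfy $n+(W_2-W_1)K\zeta\in\partial\psi(\zeta)$.
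\item[(c)] If $\zeta$ lies in the flat $E$, then $w_jS\zeta=L_jn$ for linear maps $L_j$ that depend only on $F$ and $E$.
\item[(d)] We have $N(\zeta)>0$, and some weight is nonzero for some generic $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be a flat. For $\xi\in E$ and $i=i(l)$,
\[
\ip\xi{\dot r_l}=\ip{\xi_i}{c_l-a_l/\gamma_l}-\ip{(S\xi)_i}{a_l},\qquad \xi_i\in E_i,\quad(S\xi)_i\in E_i^\perp.
\]
By choosing the components of $a_l$ in $E_i$ and $E_i^\perp$, we can make this any linear function of the pair $(\xi_i,(S\xi)_i)$, whatever the earlier $a$'s are. Moreover, $S\xi$ is itself a linear function of that pair. So for each $j$ and each $v\in X$ there is an $a\in Y$, linear in $v$, with
\begin{equation}\label{eq:dual}
\ip\xi{\dot r_j}=\ip{S\xi}v,\qquad \ip\xi{\dot r_l}=0\quad(l\ne j),\qquad\text{for all }\xi\in E.
\end{equation}
Taking $E\ni\zeta$, we see that the functionals $a\mapsto\ip\zeta{\dot r_j}$ are linearly independent.

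Suppose that $d\in X$ and $a\in Y$ satisfy
\begin{equation}\label{eq:strict}
\ip\zeta{\dot r_j}+(-1)^{i(j)}\ip{K\zeta}d>0\qquad\text{for all }j.
\end{equation}
By \eqref{eq:Q}, $Q_j(\zeta+td,ta)>0$ for small $t>0$. Lemma~\ref{lem:lin}(b) then gives
\[
\psi(\zeta)+t\ip n{d+Ba}\le\psi(\zeta+td+tBa)\le\psi(\zeta+td).
\]
Thus $\ip n{d+Ba}$ is at most the directional derivative $\psi'(\zeta;d)$. With $d=0$, Farkas' lemma gives (a). For general $d$, choose $a$ so that the left sides of \eqref{eq:strict} all equal $\eta>0$, insert \eqref{eq:weights}, and let $\eta\to0$. This yields $\ip{n+(W_2-W_1)K\zeta}d\le\psi'(\zeta;d)$, which is (b). Inserting \eqref{eq:dual} into \eqref{eq:weights} gives (c).

If $N(\zeta)=0$, the same displayed inequality with $d=0$ gives $N(Ba)=0$ on an open set of $a$, and hence for all $a$. Then $B^*$ vanishes on $(\ker N)^\perp\ne\{0\}$ for every generic $F$, contrary to Lemma~\ref{lem:lin}(c). So $\ip n\zeta=N(\zeta)^2>0$ and $n\neq0$. Lemma~\ref{lem:lin}(c) now shows that the weights cannot always vanish.
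\end{proof}

\subsection{A quadratic form on the cone}

\begin{lemma}\label{lem:quad}
There is a symmetric $V_0$ with $\psi(\zeta)=\frac12\ip{V_0\zeta}\zeta$ for all $\zeta\in\RR$. If $\zeta\in\RR$ and $K\zeta\ne0$, then every element of $\partial\psi(\zeta)$ has the form $V_\kappa\zeta$, where $V_\kappa=V_0+\kappa K$ and $\kappa\in\R$.
\end{lemma}

\begin{proof}
Let $E$ be a two-dimensional flat on which $S$ is injective. By Lemma~\ref{lem:weights}(d), $N$ is a norm on $E$. Let $\psi_E^*$ be the conjugate of $\psi_E$ on $E$. If $m\ne0$ and $\zeta\in\partial\psi_E^*(m)$, then $\zeta\neq0$ and $\Pi^*m\in\partial\psi(\zeta)$ by Lemma~\ref{lem:flat}(a). By Lemma~\ref{lem:weights}(c) and (d), we can choose $F$ and $j$ so that $G=(S|_E)^{-1}L_j\Pi^*$ is a nonzero linear map of $E$ with
\[
Gm\in\R\zeta\qquad\text{whenever }m\ne0,\ \zeta\in\partial\psi_E^*(m).
\]
If $G$ had rank one, the gradient of $\psi_E^*$ would lie in a fixed line almost everywhere. That is impossible for a squared norm. So $G$ is invertible, and all subgradients at $m$ are parallel to $Gm$.

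Let $O$ be the rotation of $E$ by a right angle. Then $\psi_E^*$ is constant along the solutions of $\dot m=OGm$. These solutions are therefore bounded in both time directions. Since $OG$ is invertible, the nonzero orbits are ellipses centered at the origin. So $\psi_E^*$ and $\psi_E$ are quadratic.

Consequently $N$ satisfies the parallelogram law for a dense set of pairs in $X_1$, and so for all pairs. Hence $\psi$ is quadratic on $X_1$, and likewise on $X_2$. Lemma~\ref{lem:flat}(a) for the flat $X_1$ provides a linear map $P:X_1\to X$ with $Px\in\partial\psi(x,0)$. If $(x,y)\in\RR$ with $Ax\ne0$ and $A^*y\ne0$, then $\psi$ is quadratic on $\R x\times\R y$, so
\[
\psi(x,y)=\psi(x,0)+\ip{Px}{(0,y)}+\psi(0,y).
\]
Such points are dense in $\RR$, because $\rank A\ge2$. The right side is a quadratic form on $X$, and it defines $V_0$.

If $n\in\partial\psi(\zeta)$, then $\zeta$ minimizes $\frac12\ip{V_0\xi}\xi-\ip n\xi$ over $\xi\in\RR$. The last claim is the Lagrange condition for this minimum.
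\end{proof}

\subsection{The total weight is constant}

Call a flat $E$ \emph{large} if $S|_E$ has rank at least $q+2$. We will use an elementary fact twice. Suppose that $L$ and $M$ are linear, $\rank M\ge2$, and $L\zeta=c(\zeta)M\zeta$ whenever $M\zeta\ne0$. Then $c$ is constant, as one sees by comparing $\zeta$, $\zeta'$ and $\zeta+\zeta'$ when $M\zeta$ and $M\zeta'$ are independent.

Let $E$ be large. Since $\psi_E$ is quadratic, Lemma~\ref{lem:flat}(a) gives a linear selection of $\partial\psi$ on $E$. By Lemma~\ref{lem:quad} and the fact above,
\[
I_E=\{\kappa:\ V_\kappa\zeta\in\partial\psi(\zeta)\text{ for all }\zeta\in E\}
\]
is nonempty. It is a compact interval. Fix $\kappa\in I_E$ and a generic $F$. By Lemma~\ref{lem:weights}(c) and the same fact, the weights of the pair $(\zeta,V_\kappa\zeta)$ are the same for all $\zeta\in E$ with $S\zeta\neq0$. The next lemma is what excludes adaptive step lengths.

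\begin{lemma}\label{lem:total}
For a large flat $E$ and $\kappa\in I_E$, the totals $W_1,W_2$ are the same for all generic $F$. For arbitrary $F$ and $z$ there are weights $w_j\ge0$ with these totals such that
\begin{equation}\label{eq:step}
\ip{V_\kappa\zeta}{z-T_Fz}=\sum_jw_j\ip\zeta{r_j}\qquad(\zeta\in E).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar r_j$ and $\Psi$ be the orthogonal projections of $r_j$ and $-V_\kappa\Phi$ onto $E$. At the record of a generic problem, \eqref{eq:weights} and Euler's identity give
\begin{equation}\label{eq:two}
D\Psi=\sum_jw_jD\bar r_j,\qquad\Psi=\sum_jw_j\bar r_j.
\end{equation}
For fixed earlier answers, $\bar r_j$ is affine in $p_j$. The adjoint of its linear part is $\zeta\mapsto-\zeta_i/\gamma_j-(S\zeta)_i$. The two terms are orthogonal, so its kernel lies in $\ker S$ and its rank is at least $q+2$. Hence, for each pattern, the records for which the fresh $\bar r_j$ are linearly dependent have codimension at least two.

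Let $F$ and $F'$ be generic. Consider the regular problems $(1-t)F+tF'+\varphi$, with $(t,\varphi)$ in a small convex open neighborhood of $[0,1]\times\{0\}$. By Lemma~\ref{lem:count}, the parameters at which the fresh $\bar r_j$ are dependent have codimension at least two. Remove their closure. What remains is a connected, dense open set $U$.

We claim that at every point of $U$ we can write $\Psi=\sum w_j\bar r_j$ with $w_j\ge0$, and that the totals are unique and continuous on $U$. Uniqueness follows from independence, since a repeated call has the same $i(j)$ and the same $\bar r_j$ as the call it repeats. Now take parameters converging in $U$, each with such a representation. By (A2), $\Psi$ and all the $\bar r_j$ converge. If the weights were unbounded, normalizing them would give a nontrivial nonnegative combination of the limits $\bar r_j$ that vanishes. This contradicts independence. So the weights are bounded, and each of their cluster points represents the limit of $\Psi$. Generic parameters are dense and have a representation by \eqref{eq:two}, so the claim follows.

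Near a generic point of $U$ the pattern is fixed, and the weights are $C^1$ by independence. Differentiate the second equation of \eqref{eq:two} and subtract the first. This gives $\sum_j(dw_j)\bar r_j=0$, so the weights are locally constant there. The generic points form a dense semialgebraic subset of $U$ with finitely many components. Thus the continuous functions $W_1,W_2$ take finitely many values on the connected set $U$, and they are constant. The weights defined by \eqref{eq:weights} are continuous at $F$ and $F'$ along the family, so the totals at $F$ and $F'$ agree.

For generic $F$ and $z=0$, \eqref{eq:step} is part of \eqref{eq:two}; repeated calls get weight zero. The weights are bounded by their totals, so \eqref{eq:step} extends to all $F$ by (A2), and to all $z$ by shifting.
\end{proof}

\subsection{The scaled norm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $E$ be large. The totals are affine functions of $\kappa\in I_E$, by uniqueness in \eqref{eq:weights}. By Lemma~\ref{lem:weights}(b), $\kappa\mapsto\kappa+W_2-W_1$ maps $I_E$ into itself. Let $\kappa_E$ be a fixed point. At $\kappa_E$ we have $W_1=W_2$.

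Suppose that two large flats $E,E'$ share a vector $\zeta$ with $S\zeta\ne0$. For the problem $\iota_E$, each call with $i=i(j)$ satisfies $z_i+p_j\in E_i$ and $u_j-(Sz)_i\perp E_i$. Hence
\[
\ip\zeta{r_j}=\ip{\zeta_i}{(Sz)_i}+\ip{(S\zeta)_i}{z_i}=-(-1)^i\ip{K\zeta}z .
\]
The right side of \eqref{eq:step} therefore vanishes for this problem, both for $(E,\kappa_E)$ and for $(E',\kappa_{E'})$. Subtracting the two equations shows that Lemma~\ref{lem:flat}(b) applies to $n=(\kappa_E-\kappa_{E'})K\zeta$. So $\kappa_E=\kappa_{E'}$. For each generic $F$ the two flats then have the same weights, namely those of $(\zeta,V_{\kappa_E}\zeta)$.

The flats $X_1$, $X_2$ and $E_y=(A^*y)^\perp\times\R y$, for $A^*y\ne0$, are all large: on each of them $S$ has the same rank as $A$. Every $E_y$ shares a vector outside $\ker S$ with $X_1$, and another with $X_2$. So all these flats have the same $\kappa$ and the same weights. Put $V=V_\kappa$. The flats $E_y$ cover a dense part of $\RR$, and $X_1,X_2$ span $X$. Therefore
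\begin{align}
&V\zeta\in\partial\psi(\zeta)\quad\text{and}\quad N(\zeta)^2=\ip{V\zeta}\zeta&&(\zeta\in\RR),\label{eq:sub}\\
&VBa=-\textstyle\sum_jw_j\dot r_j&&(F\text{ generic},\ a\in Y).\label{eq:VB}
\end{align}
The common total $W_1=W_2$ is positive by Lemma~\ref{lem:weights}(d). We rescale $N$, and with it $V$, to make it one. Taking $a=\omega$ in \eqref{eq:VB} proves (i) for generic $F$ and $z=0$. Limits and shifts give the general case.

Monotonicity of $\partial\psi$ at the points $(x,0)$ and $(0,-y)$ of $\RR$ gives $V\succeq0$. Finally, suppose that $0\ne\zeta\in X_i$ and $V\zeta=0$. Then $N(\zeta)=0$, so $S\zeta=0$ by Lemma~\ref{lem:weights}(d). Now \eqref{eq:VB} gives $\sum_{i(j)=i}w_j\ip\zeta{b_j}=0$ for all $a$. For the last $j$ in this sum with $w_j>0$, the coefficient of $a_j$ is $-w_j\zeta/\gamma_j\ne0$, a contradiction. So the diagonal blocks of $V$ are positive definite.
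\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $F$ be generic. By \eqref{eq:Q}, \eqref{eq:VB} and $W_1=W_2$,
\begin{equation}\label{eq:D}
\|\delta+Ba\|_V^2-\|\delta\|_V^2+2\sum_jw_jQ_j(\delta,a)=\|Ba\|_V^2+2\sum_jw_j\ip{a_j}{b_j}=:\Delta(a).
\end{equation}
The right side does not involve $\delta$. We show that $\Delta(a)\le0$ by choosing $\delta$ far out on the cone $\RR$.

We may assume that the vectors $\dot r_j$ are linearly independent. Such $a$ are dense, because $\dot r_j$ is an injective affine function of $a_j$ and $\dim X_{i(j)}>q$. Given $\eta>0$, choose $\delta_0$ with $\ip{\delta_0}{\dot r_j}+\ip{a_j}{b_j}=\eta$ for all $j$.

Let $Z$ be the orthogonal complement of the $\dot r_j$ and of $KBa$. Its codimension is at most $q+1$. The form $\beta$ is positive on some subspace of dimension $\rank A\ge q+2$, and negative on another. So $\beta$ is indefinite on $Z$, and there are $e,e'\in Z$ with $\beta(e)=\beta(e')=0$ and $\ip{Ke}{e'}=1$. For large $t$ put
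\[
\delta_t=\delta_0+te-\frac{\beta(\delta_0)+t\ip{K\delta_0}e}{t+\ip{K\delta_0}{e'}}\,e',\qquad\delta_t^+=\delta_t+Ba.
\]
Then $\delta_t\in\RR$ and $Q_j(\delta_t,a)=\eta$ for all $j$. Also $\beta(\delta^+_t)=\ip{\delta_0}{KBa}+\beta(Ba)$ does not depend on $t$, while $\|K\delta_t^+\|\to\infty$.

The distance from $(x,y)$ to $\RR$ is at most $|\beta(x,y)|/\max(\|Ax\|,\|A^*y\|)$. So there are $\zeta_t\in\RR$ with $\delta_t^+-\zeta_t\to0$. By \eqref{eq:sub} and Lemma~\ref{lem:lin}(b),
\[
\|\delta_t^+\|_V^2-\|\delta_t^+-\zeta_t\|_V^2=N(\zeta_t)^2+2\ip{V\zeta_t}{\delta_t^+-\zeta_t}\le N(\delta_t^+)^2\le N(\delta_t)^2=\|\delta_t\|_V^2.
\]
Letting $t\to\infty$ in \eqref{eq:D} gives $\Delta(a)\le4\eta$. Hence $\Delta\le0$.

Lemma~\ref{lem:lin}(a) and \eqref{eq:D} now show that $DT_F(z)$ is nonexpansive in $\|\cdot\|_V$ whenever $F^z$ is generic. Let $F$ be regular. By Lemma~\ref{lem:count} and Fubini's theorem, for almost every small $\varphi\in\mathcal P$ the problem $(F+\varphi)^z$ is generic for almost every $z$. The Lipschitz map $T_{F+\varphi}$ then satisfies (ii). These problems are dense, and (A2) finishes the proof.
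\end{proof}

\section{Step-size rules}\label{sec:steps}

Suppose that each function is called once, and that $\rank A\ge4$. Write $p=p_1+p_2$ and $r=r_1+r_2$. Then $r=r(p)$ is a function of $p$, and $r\in\A_F(z+p)$. The theorem becomes a complete classification.

\begin{corollary}\label{cor:two}
Assume that the vectors $r(p)$ span $X$. The algorithm is stable if and only if there is a symmetric $V\succ0$ such that $T_Fz=z-V^{-1}r$ and the map $p\mapsto p+V^{-1}r(p)$ is nonexpansive in $\|\cdot\|_V$.
\end{corollary}

\begin{proof}
Every $p$ is the record of a quadratic regular problem. So stability gives $-V\Phi(p)=r(p)$ for all $p$, and $V$ is invertible. Since $S$ is skew, $\Delta(a)=\|a+V^{-1}Dr(p)a\|_V^2-\|a\|_V^2$, and this is at most $0$ at every smooth record. The map $r$ is semialgebraic, and it is continuous by (A2) applied to $\iota_{\{p\}}$. Integrating along lines that meet the nonsmooth records finitely often shows that $p\mapsto p+V^{-1}r(p)$ is nonexpansive.

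Conversely, let $z,z^+,p,r$ stand for differences between two steps. Then
\[
\|z^+\|_V^2-\|z\|_V^2=-2\ip{z+p}r+\|p+V^{-1}r\|_V^2-\|p\|_V^2\le0 .\qedhere
\]
\end{proof}

The construction in \cite{HY12,Bec19} makes the map $p+V^{-1}r(p)$ vanish. Adding a small Lipschitz, homogeneous, semialgebraic function of $p_1$ to the second query, and stepping by $-V^{-1}r$, keeps this map a strict contraction. So nonlinear stable algorithms exist. The queries may be nonlinear, but the rule that turns a residual into a step may not.

For example, take the predictor
\[
\tilde x=\prox_{\tau f_1}(x-\tau A^*y),\qquad\tilde y=\prox_{\sigma f_2}\big(y+\sigma A(\tilde x+\theta(\tilde x-x))\big).
\]
In the notation of \eqref{eq:alg}, $p=(\tilde x-x,\tilde y-y)$, $s_2=(1+\theta)\sigma Ap_1$, and
\[
r=-M_\theta p,\qquad M_\theta=\begin{pmatrix}I/\tau&-A^*\\-\theta A&I/\sigma\end{pmatrix}.
\]
If $\tau\sigma\|A\|^2(1+\theta)^2<4$, then for any symmetric $G\succ0$ the correction
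\[
z^+=z-\alpha Gr,\qquad\alpha=\frac{\ip{M_\theta p}p}{\ip{Gr}r},
\]
is a convergent contraction method of the type studied in \cite{HY12}. It never increases the $G^{-1}$-distance to a solution. By Corollary~\ref{cor:two}, it is nevertheless unstable unless $\alpha$ is a constant. The same holds for every other convergent rule for $\alpha$ that fits (A1) and (A2). In particular, for such a method there is a problem on which the iteration is nonexpansive in no norm at all.

\subsection{The Chen-Teboulle step-size}

With no correction, $z^+=z+p$, part (i) of the theorem forces $V=M_\theta$. So a convergent instance of this iteration can be stable only if $\theta=1$ and $\tau\sigma\|A\|^2\le1$, although convergence holds for all $\theta>1/2$ with $\tau\sigma\|A\|^2<4/(1+2\theta)$ \cite{BUG23}. When $A$ is replaced by $(A,\,-I)$ and $\tau=\sigma=\lambda$, the stability condition becomes the bound $\lambda^2(\|A\|^2+1)\le1$ of \cite{Bec19}.

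The Chen-Teboulle algorithm itself uses this iteration only with $\theta=1$ and $f_2=0$, and on that smaller class another norm is available. Rescale so that $\tau=\sigma=1$, and put
\[
\|(x,y)\|_\circ^2=\|y-Ax\|^2+\|x\|^2-\tfrac12\|Ax\|^2 .
\]
The step is $x^+=\prox_{f_1}(x-A^*y)$, $y^+=y+A(2x^+-x)$. Let the letters stand for differences between two runs, and write $u=x-A^*y-x^+$, so that $\ip u{x^+}\ge0$. Expanding both sides verifies
\[
\|z\|_\circ^2-\|z^+\|_\circ^2=2\ip u{x^+}+\|x-x^+\|^2-\tfrac34\|A(x-x^+)\|^2+\tfrac14\|A(x+x^+)\|^2 .
\]
In the original variables, the Chen-Teboulle algorithm is therefore nonexpansive in a Hilbert norm whenever $\lambda^2(\|A\|^2+1)\le4/3$. This includes the whole convergence range found by Ma \cite{Ma20}.

\subsection{Limits of the theorem}

The errors $e_k$ cannot be left out of the definition of stability. Let $A=I$ and take the ADMM step
\[
\tilde x=\prox_{f_1}(x-y),\qquad y^+=\prox_{f_2}(\tilde x+y),\qquad x^+=\tilde x+y-y^+,
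\]
which is nonexpansive by Corollary~\ref{cor:two} with $V=I$. Precede each step by adding $\prox_{f_2}(x+y)-y$ to $x$. This term vanishes after any ADMM step, so error-free runs converge and are uniformly Lipschitz in $z_0$. However, the modified step maps $(0,y)$ to $(-y,0)$ when $(f_1,f_2)=(0,\iota_{\{0\}})$, and maps $(-y,0)$ to $(0,-2y)$ when $f_1=f_2=0$. So (ii) fails for every $V$ with positive definite diagonal blocks.

Theorem~\ref{thm:main} does not cover algorithms that carry additional variables between iterations, and we do not know whether the condition $\rank A\ge q+2$ can be weakened.

\end{document}
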